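# Tight Bounds on the Advantage of Crowd-Blending Privacy for Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowd-blending privacy (Gehrke, Hay, Lui and Pass) relaxes pure differential privacy in order to gain utility. We determine the largest possible gain for PAC learning of binary classes over finite domains, at constant error and confidence and with no limit on running time. If a class has a $(k,\epsilon)$-crowd-blending private learner using $n\ge k\ge 2$ examples, then its representation dimension, which characterizes the cost of pure differential privacy, is
$$O\big((1+\epsilon n)\,(n/k)^{2k/(k-1)}\big).$$
An explicit class attains this bound, up to an absolute constant, whenever $\epsilon\le1$ and $n/k$ exceeds an absolute constant. In this range, for fixed $\epsilon>0$, a crowd-blending learner with $n$ examples can replace a pure private learner that needs $\Theta(n^5)$ examples when $k=2$, or $\Theta(n^3/k^2)$ when $k\ge\log n$. It can never do better.

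If the mechanism may be selected by a public random seed, the advantage becomes unbounded. However, even a seed and adaptive rounds on fresh data do not give the power of approximate differential privacy.

## 1 Introduction

Pure differential privacy [DMNS06] is a strong guarantee, and some simple tasks become expensive under it. Gehrke, Hay, Lui and Pass [GHLP12] proposed a weaker requirement, *crowd-blending privacy*. Each record must either be nearly ignored by the mechanism, or belong to a crowd of $k$ records that the mechanism can hardly tell apart from it. They gave mechanisms for histograms and synthetic data whose accuracy is impossible under pure differential privacy. Generalizing [LQS11], they also proved a *sampling theorem*: a crowd-blending private mechanism run on a random sample of a population satisfies approximate differential privacy, and even zero-knowledge privacy.

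Crowd-blending privacy therefore lies between pure and approximate differential privacy. We ask where it lies. The examples of [GHLP12] all use a fixed partition of the data universe. The definition appears to allow much more, since crowds may overlap and blending need not be transitive.

**Learning as a Measure of Utility.** PAC learning is a good place to ask this question, because both ends of the range are well understood. The cost of pure private learning [KLN+08] is characterized by the *representation dimension* $\mathrm{RepDim}$ [BNS13], or equivalently by one-way communication complexity [FX15]. Approximate private learnability is equivalent to finite Littlestone dimension [ALMM19, BLM20], and its sample complexity has recently been characterized [DS27, YDL27]. The two ends are arbitrarily far apart. Lines in $\mathbb F_p^2$ need $\Theta(\log p)$ examples under pure privacy, while under approximate privacy the number does not depend on $p$ [FX15].

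To our knowledge, the only general limits on the utility of crowd-blending privacy are those inherited from approximate privacy through the sampling theorem. By the example of lines, such limits give no bound on the representation dimension. The closest result in spirit is that of Bun and Steinke [BS16], who convert concentrated differential privacy to pure differential privacy, for statistical queries, at quadratic cost. Their argument uses group privacy, which crowd-blending mechanisms lack: $k$ records can change the output completely.

### 1.1 From Crowd-Blending Privacy Back to Pure Differential Privacy

Throughout, classes are binary, domains are finite, and error and failure probability are $1/8$. Learners may be improper and inefficient. For $k\ge2$ put
$$m=m(n,k)=\max\{1,\,n/k\}^{k/(k-1)}.$$
Up to a constant, $m$ is the largest number of bins for which $n$ random balls are likely to put $k$ balls in one bin.

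Our main theorem (Theorem 11) says that a $(k,\epsilon)$-crowd-blending private learner with $n$ examples implies
$$\mathrm{RepDim}=O\big((1+\epsilon n)\,m^2\big).$$
The constant is absolute, and there is no dependence on the size of the domain or the class. So for fixed $k\ge2$ and $0<\epsilon\le1$, the sample complexities of crowd-blending and pure private learning are polynomially related for every class. Crowd-blending privacy is preserved by post-processing. The bound therefore covers any release, such as synthetic data, from which an accurate classifier can be computed.

### 1.2 A Learner That Attains the Bound

One might expect a single factor of $m$, one for each crowd that the mechanism can detect. The second factor is real. Positive examples can locate one of $m$ regions, and negative examples can then locate one of $m$ subregions inside it. This gives an explicit class of VC dimension at most 2 that matches the main theorem whenever $\epsilon\le1$ and $n/k$ exceeds an absolute constant (Theorem 10). If also $\epsilon\ge1/n$, the largest possible ratio between the two sample sizes is $\Theta(m^2)$ (Corollary 14).

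### 1.3 Random Seeds and Adaptive Rounds

The proof of the main theorem uses the fact that the crowds are fixed before the data distribution is chosen. This cannot be avoided. Suppose that a public random seed selects the mechanism, a relaxation under which the sampling theorem still holds. Then $O(k)$ examples suffice for certain classes of arbitrarily large representation dimension, even with $\epsilon=0$ (Theorem 15).

This relaxation still falls short of approximate privacy. For fixed $0<\epsilon\le1$, learning lines in $\mathbb F_p^2$ takes $\Omega(\log p)$ examples, even with a seed and any number of adaptively chosen crowd-blending releases on fresh batches (Theorem 16).

## 2 Preliminaries and Existing Results

A *database* is a finite multiset over a finite universe $Z$, and $(D,t)$ is $D$ with the record $t$ added. A *mechanism* is a randomized map from databases of all sizes to a countable set. We write $V\approx_\epsilon V'$ if the probabilities of every event under $V$ and $V'$ are within a factor $e^\epsilon$ of each other. Values $t,t'\in Z$ are *$\epsilon$-indistinguishable* by $San$ if $San(D,t)\approx_\epsilon San(D,t')$ for all $D$.

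**Definition 1** ([GHLP12])**.** $San$ is **$(k,\epsilon)$-crowd-blending private** if, for all $D$ and $t\in D$, at least one of the following holds:

- at least $k$ records of $D$, counting multiplicities and $t$ itself, are $\epsilon$-indistinguishable from $t$;
- $San(D)\approx_\epsilon San(D\setminus\{t\})$.

We always assume $k\ge2$. A mechanism is *$\epsilon$-differentially private* if adding, removing or replacing a record changes its output only up to $\approx_\epsilon$. Such a mechanism is $(k,\epsilon)$-crowd-blending private.

Let $\mathcal C\subseteq\{0,1\}^X$ with $X$ finite, and let $Z=X\times\{0,1\}$. For $c\in\mathcal C$, a distribution $P$ on $X$ and a hypothesis $h:X\to\{0,1\}$, put $\mathrm{err}_{c,P}(h)=P(h\ne c)$. A *learner with $n$ examples* is a mechanism that outputs hypotheses and has the following property. For all $c$ and $P$, given $n$ independent examples $(x,c(x))$ with $x\sim P$, its output has error at most $1/8$ with probability at least $7/8$.

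**Definition 2** ([BNS13])**.** $\mathrm{RepDim}(\mathcal C)$ is the least $\rho$ for which there is a random set of at most $e^\rho$ hypotheses that, for every $c\in\mathcal C$ and $P$, contains a hypothesis of error at most $1/4$ with probability at least $3/4$.

**Theorem 3** ([BNS13]; see also [FX15, Theorem 2.5])**.** *If $\mathcal C$ has an $\epsilon$-differentially private learner with $N$ examples, then $\mathrm{RepDim}(\mathcal C)\le\epsilon N+O(1)$. Conversely, for $0<\epsilon\le1$ it has such a learner with $O((1+\mathrm{RepDim}(\mathcal C))/\epsilon)$ examples.*

The learner in Theorem 3 uses the *exponential mechanism* [MT07]. Given a set $H$ of hypotheses, this mechanism picks $h\in H$ with probability proportional to $\exp(-\frac\epsilon2\cdot\#\text{mistakes of }h)$. It is $\epsilon$-differentially private. On $n$ examples, its empirical error exceeds the minimum over $H$ by more than $\Delta$ with probability at most $|H|e^{-\epsilon\Delta n/2}$.

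The next two lemmas are standard.

**Lemma 4** (Bounding the representation dimension)**.**

*(a) Suppose a single random hypothesis has, for every $c$ and $P$, error at most $1/4$ with probability at least $e^{-\rho}$. Then $\mathrm{RepDim}(\mathcal C)\le\rho+2$.*

*(b) Suppose that, for some random pair $(c,P)$, every fixed hypothesis has error at most $1/4$ with probability at most $e^{-\rho}$. Then $\mathrm{RepDim}(\mathcal C)\ge\rho-1$.*

*Proof.* For (a), take $\lceil2e^\rho\rceil$ independent copies. They all fail with probability at most $e^{-2}<1/4$. For (b), a union bound gives $3/4\le e^{\mathrm{RepDim}(\mathcal C)}e^{-\rho}$. □

A map $\pi$ defined on $Z$ sorts records into *cells*, which we identify with the values of $\pi$. A cell is *heavy* in $D$ if it receives at least $k$ records of $D$.

**Lemma 5** (Birthday bounds)**.** *Let $D$ consist of $n$ i.i.d. records.*

*(a) In any family of cells, each of probability at most $1/(30m)$, some cell is heavy with probability at most $1/4$.*

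*(b) There is an absolute constant $A_0$ with the following property. If a family of at most $M$ cells has total probability at least $1/32$ and $n\ge A_0kM^{(k-1)/k}$, then some cell in it is heavy with probability at least $0.999$.*

*Proof.* (a) We may assume $n\ge k$, so that $\binom nk\le e^km^{k-1}$. By a union bound, the probability is at most $\binom nk(30m)^{-(k-1)}\le(e^2/30)^{k-1}\le1/4$.

(b) First draw a Poisson number of records with mean $\lambda=160kM^{(k-1)/k}$. The counts in the family are independent Poisson variables whose means satisfy $\sum_i\lambda_i\ge5kM^{(k-1)/k}$.

If some $\lambda_i>4k$, then by Chebyshev's inequality that cell fails to be heavy with probability at most $16/(9\lambda_i)<1/e$. Otherwise, write each count as a sum of $k$ independent Poisson variables of mean $\lambda_i/k$. Cell $i$ is heavy with probability at least $(1-e^{-\lambda_i/k})^k\ge(\lambda_i/5k)^k$. By convexity these bounds sum to at least 1. In both cases, the probability that no cell in the family is heavy is at most $1/e$.

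By Markov's inequality, a sample of fixed size $\lceil4\lambda\rceil$ then fails with probability at most $1/e+1/4<2/3$. Take 18 disjoint samples of this size. □

## 3 Crowd-Blending Mechanisms and Histograms

The *suppressed histogram* $\mathrm{Hist}(D)$ lists the heavy cells of $D$ with their counts. All our learners use the following adaptive form of [GHLP12, Proposition 8].

**Proposition 6** (Histogram + differential privacy ⟹ crowd-blending privacy)**.** *Fix $\pi$. For each possible histogram $H$, let $B_H$ be an $\epsilon$-differentially private mechanism. Then $San(D)=B_{\mathrm{Hist}(D)}(D)$ is $(k,\epsilon)$-crowd-blending private.*

*Proof.* Exchanging two values in the same cell never changes the histogram, so such values are $\epsilon$-indistinguishable. A record in a heavy cell therefore satisfies the first condition of Definition 1. Deleting any other record leaves the histogram unchanged, which gives the second condition. □

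There is a rough converse. Blending need not be transitive, but we can round every record into a set on which blending is just equality. For a set $T$ of cells, let $\pi(D)|_T$ be obtained by applying $\pi$ to each record and discarding the results outside $T$.

**Lemma 7** (Rounding)**.** *For every $(k,\epsilon)$-crowd-blending private $San$ there is a map $\pi:Z\to Z$ with the following property. If a set $T$ of cells contains all heavy cells of $D$, then*
$$San(D)\approx_{2\epsilon|D|}San(\pi(D)|_T).$$

*Proof.* Let $I\subseteq Z$ be a maximal set in which no two distinct values are $\epsilon$-indistinguishable. By maximality, each $t\in Z$ is $\epsilon$-indistinguishable from some $\pi(t)\in I$. Replacing the records one at a time gives $San(D)\approx_{\epsilon|D|}San(\pi(D))$.

In a database with values in $I$, a record is $\epsilon$-indistinguishable only from its own copies. A record with fewer than $k$ copies must therefore satisfy the second condition of Definition 1. So the records of $\pi(D)$ outside $T$ can be deleted one at a time, at cost $\epsilon$ each. □

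In particular, every $(k,0)$-crowd-blending private mechanism is a post-processing of a suppressed histogram.

## 4 Learning a Path from Two Levels of Crowds

Fix integers $M,r\ge1$ and let $d=M^2r$. Let $X$ be the set of binary strings of length less than $d$. Write $x\preceq y$ if $x$ is a prefix of $y$. The *column* $\mathrm{col}(x)$ is the longest prefix of $x$ whose length is divisible by $Mr$. The *block* $\mathrm{blk}(x)$ is the longest prefix whose length is divisible by $r$.

The class $\mathrm{Path}_{M,r}$ has one concept for each $w\in\{0,1\}^d$:
$$c_w(x)=\begin{cases}w_{|x|+1}&\text{if }x\preceq w,\\ 1&\text{if }x\not\preceq w\text{ and }\mathrm{col}(x)\preceq w,\\ 0&\text{if }\mathrm{col}(x)\not\preceq w.\end{cases}$$
Every positive point lies in one of the $M$ columns along $w$. Inside such a column, every negative point is a prefix of $w$, and so lies in one of $M$ blocks.

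**Proposition 8.** *$\mathrm{Path}_{M,r}$ has VC dimension at most 2 and representation dimension at least $d/8-1$.*

*Proof.* Consider three distinct points, and let $x$ be a longest one. Suppose another of them, $x'$, has a different column. Then $c_w(x)=1$ forces $\mathrm{col}(x)\preceq w$, which determines $c_w(x')$. Suppose instead that $x,x',x''$ share a column. Then $c_w(x')=1$ and $c_w(x)=0$ force $x\preceq w$, which determines $c_w(x'')$. So no three points are shattered.

Next, draw $w$ uniformly and let $P$ be uniform on its $d$ proper prefixes. The mistakes of a fixed hypothesis on these prefixes are independent fair coin flips. By Hoeffding's inequality, its error is at most $1/4$ with probability at most $e^{-d/8}$. Apply Lemma 4(b). □

The learner will find the deepest heavy column, and then the deepest heavy block in that column. The name of this block spells out all earlier bits of $w$. Only the next $r$ bits have to be learned with differential privacy.

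**Example** (A learner for $\mathrm{Path}_{M,r}$)**.** Use the cells $\pi(x,1)=(1,\mathrm{col}(x))$ and $\pi(x,0)=(0,\mathrm{blk}(x))$. For a column $v$ and a string $y\succeq v$, define
$$h_{v,y}(x)=\begin{cases}y_{|x|+1}&\text{if $x$ is a proper prefix of }y,\\ 1&\text{otherwise, if }\mathrm{col}(x)\preceq v,\\ 0&\text{otherwise.}\end{cases}$$
The learner proceeds as follows, breaking ties lexicographically.

1. If no cell $(1,v)$ is heavy, output the zero hypothesis. Otherwise let $v$ be the longest column with $(1,v)$ heavy.
2. If no cell $(0,b)$ with $\mathrm{col}(b)=v$ is heavy, output $h_{v,v}$. Otherwise let $b$ be the longest such block.
3. If $r=1$, output $h_{v,b0}$. Otherwise run the exponential mechanism on $\{h_{v,bz}:z\in\{0,1\}^r\}$.

By Proposition 6, this mechanism is $(k,\epsilon)$-crowd-blending private.

**Proposition 9.** *There is an absolute constant $A_1\ge1$ with the following property. Let $0\le\epsilon\le1$ and $n\ge A_1kM^{(k-1)/k}$, and suppose that $r=1$ or $\epsilon n\ge A_1r$. Then the mechanism above is a learner for $\mathrm{Path}_{M,r}$ with $n$ examples.*

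*Proof.* Fix $w$ and $P$. Suppose $v\preceq y\preceq w$ and $|y|\le|v|+Mr$. Then $h_{v,y}$ agrees with $c_w$ on all columns that are not prefixes of $w$, and on all columns that are proper prefixes of $v$. Its only mistakes are

- (i) positive points whose column is longer than $v$, and
- (ii) negative points $x$ with $\mathrm{col}(x)=v$ and $|x|\ge|y|$.

Consider the following lists of $M$ cells, each ordered by length. The first consists of the cells $(1,v)$ with $v\preceq w$. For each column $v\preceq w$ there is also the list of cells $(0,b)$ with $b\preceq w$ and $\mathrm{col}(b)=v$.

Call a list *covered* if the cells after its last heavy cell have total probability less than $1/32$. If it has no heavy cell, this refers to the whole list. A list of total probability less than $1/32$ is always covered. For any other list, apply Lemma 5(b) to its shortest final segment of probability at least $1/32$. This shows that the list is covered with probability at least $0.999$. The lists are disjoint, so at most 32 are of the second kind. Hence all lists are covered except with probability less than $1/24$.

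Assume that they are. If the learner stops in step 1, its error is less than $1/32$. Otherwise $v\preceq w$. If it stops in step 2, put $y=v$. If it reaches step 3, then $b\preceq w$, and we let $y$ be the prefix of $w$ of length $|b|+r$. In both cases the points in (i) and those in (ii) each have probability less than $1/32$, so $h_{v,y}$ has error less than $1/16$.

If step 3 is reached with $r=1$, then $b$ is itself a negative point, so $y=b0$. It remains to treat step 3 with $r>1$. Every candidate belongs to the family
$$\{h_{\mathrm{col}(b),bz}: b\preceq w\text{ a block},\ z\in\{0,1\}^r\},$$
which has at most $M^22^r$ members and does not depend on the sample. We have $n\ge A_1r$ and $n\ge A_1\sqrt M$. For large $A_1$, Hoeffding's inequality puts all empirical errors in this family within $1/64$ of the true errors, except with probability $1/24$. The exponential mechanism loses more than $1/64$ with probability at most $2^re^{-\epsilon n/128}\le1/24$.

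So with probability at least $7/8$, the error is at most $1/16+3/64<1/8$. □

**Theorem 10** (The advantage that can be attained)**.** *There is an absolute constant $A$ such that the following holds for all $k\ge2$, $0\le\epsilon\le1$ and $n\ge Ak$. Some class of VC dimension at most 2 has a $(k,\epsilon)$-crowd-blending private learner with $n$ examples and has representation dimension $\Omega((1+\epsilon n)m^2)$.*

*Proof.* Take $\mathrm{Path}_{M,r}$ with
$$M=\big\lfloor(n/(A_1k))^{k/(k-1)}\big\rfloor,\qquad r=\max\{1,\lfloor\epsilon n/A_1\rfloor\}.$$
Proposition 9 applies. For $A\ge4A_1$ we have $M\ge4$, $M\ge m/(2A_1^2)$ and $r=\Omega(1+\epsilon n)$. Since $d\ge16$, Proposition 8 gives representation dimension at least $d/16=M^2r/16$. □

## 5 Our Main Theorem

We now show that no class and no mechanism does better than the preceding example.

**Theorem 11** (Crowd-blending learner ⟹ small representation dimension)**.** *Let $k\ge2$, $\epsilon\ge0$ and $n\ge1$. If $\mathcal C$ has a $(k,\epsilon)$-crowd-blending private learner with $n$ examples, then*
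$$\mathrm{RepDim}(\mathcal C)=O\big((1+\epsilon n)\,m^2\big),$$
*where $m=\max\{1,n/k\}^{k/(k-1)}$ and the constant is absolute.*

Let $San$ be the learner, and let $\pi$ be given by Lemma 7. Put
$$S(x)=\{\pi(x,0),\pi(x,1)\},\qquad\theta=\frac1{60m},\qquad\gamma=\frac1{80}.$$
The set $S(x)$ can be computed without knowing the label of $x$. Below, $T$ always denotes a set of at most two cells. Call a distribution $P$ on $X$ *$T$-spread* if $P(u\in S(x))\le\theta$ for every cell $u\notin T$.

By Lemma 4(a), we need to guess an accurate hypothesis without seeing any data. The difficulty is that the names of heavy cells can carry an unlimited amount of information, so they cannot be guessed. The proof avoids this with two lemmas. The first says that, on a $T$-spread distribution, knowing $T$ is enough to guess well. The second cuts any distribution into $O(m^2)$ pieces, each $T$-spread for a set $T$ contained in $S(x)$ for all its points $x$. A hypothesis can then read the names it needs from its own input.

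**Lemma 12** (Guessing on a spread distribution)**.** *For each $T$ there is a distribution $\mu_T$ on hypotheses with the following property. For every $c\in\mathcal C$ and every $T$-spread $P$, a hypothesis drawn from $\mu_T$ has error at most $1/8+3\gamma$ with probability at least $\eta=10^{-6}e^{-2\epsilon n}$.*

*Proof.* Call the elements of $T\cup\{\bot\}$ *types*. Let $q$ be a nonzero vector of weights in $\{0,\dots,80\}$, indexed by the types. Form a database $E_q$ by drawing $n$ independent types with probabilities proportional to $q$ and discarding each $\bot$. Let $\mu_T$ be the law of $San(E_q)$ for a uniformly random $q$. There are at most $81^3$ choices of $q$.

Fix $c$ and a $T$-spread $P$. The type of a point $x$ is $\pi(x,c(x))$ if this cell is in $T$, and $\bot$ otherwise. For each type $\tau$ let $q_\tau=\lfloor P(\tau)/\gamma\rfloor$. The measure $\sum_\tau\gamma q_\tau P(\cdot\mid\tau)$ is at most $P$ and has mass at least $1-3\gamma$. Let $P'$ be its normalization. Then $P'\le2P$, and
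$$\mathrm{err}_{c,P}(h)\le\mathrm{err}_{c,P'}(h)+3\gamma\quad\text{for all }h.$$

Let $D$ consist of $n$ examples drawn from $P'$ and labeled by $c$. Then $\pi(D)|_T$ has the law of $E_q$. Each cell outside $T$ has probability at most $2\theta=1/(30m)$. By Lemma 5(a), $T$ contains all heavy cells with probability at least $3/4$.

Let $G=\{h:\mathrm{err}_{c,P'}(h)\le1/8\}$. The accuracy of $San$ on $P'$ and Lemma 7 give
$$\tfrac58\le\Pr[San(D)\in G\text{ and $T$ contains all heavy cells}]\le e^{2\epsilon n}\Pr[San(E_q)\in G].$$
Hence $\mu_T(G)\ge\frac58\cdot81^{-3}e^{-2\epsilon n}\ge\eta$. □

The greedy procedure in the next lemma adapts the density-restoring partition of Göös, Pitassi and Watson [GPW17].

**Lemma 13** (Cutting a distribution into spread pieces)**.** *For every $P$ there is a list of distinct sets $T_1,\dots,T_L$ such that the pieces*
$$Y_j=\{x:T_j\subseteq S(x),\text{ and }T_i\not\subseteq S(x)\text{ for all }i<j\}$$
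*satisfy the following.*

1. *$P(Y_j)>0$, and $P(\cdot\mid Y_j)$ is $T_j$-spread.*
2. *The points in no piece have probability at most $\gamma$.*
3. *$L\le5/\theta^2$, and at most $5/\theta$ of the sets are singletons.*
4. *If $T_j\subsetneq T_i$, then $i<j$.*

*Proof.* Start with $Y=X$, and write $Y[T]=\{x\in Y:T\subseteq S(x)\}$. While $P(Y)>\gamma$, choose $T$ to maximize $P(Y[T])/\theta^{|T|}$, append it to the list, and remove $Y[T]$ from $Y$. Comparison with $T=\emptyset$ shows that
$$P(Y[T])\ge\theta^{|T|}P(Y)>0.\tag{1}$$

Let $u\notin T$. If $|T|\le1$, maximality gives $P(Y[T\cup\{u\}])\le\theta P(Y[T])$. If $|T|=2$, no point of $Y[T]$ has $u\in S(x)$. This proves item 1. Item 2 is the stopping rule.

By (1), every step multiplies $P(Y)$ by at most $1-\theta^2$, and a singleton step multiplies it by at most $1-\theta$. Since $\ln(1/\gamma)<4.4$ and $\theta\le1/60$, item 3 follows.

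After $T$ is chosen, $Y[T']$ is empty for all $T'\supseteq T$, so no such $T'$ is chosen later. This proves item 4 and distinctness. □

We can now prove the theorem. We guess a hypothesis for every $T$ at once, and we also guess which sets are in the list. Guessing that a particular set is in the list costs only a constant factor. We will wrongly include many other sets, but a typical point meets none of them, because $S(x)$ has at most three nonempty subsets.

*Proof of Theorem 11.* Let $K=\lceil5/\theta\rceil$. Make the following choices independently.

- For every $T$, draw $h_T\sim\mu_T$.
- *Mark* every nonempty $T$ with probability $\gamma$.
- Give every singleton a uniformly random *rank* in $\{1,\dots,K\}$.

Define $h(x)=h_{T(x)}(x)$, where $T(x)$ is chosen as follows. If $S(x)$ is a marked pair, then $T(x)=S(x)$. Otherwise $T(x)$ is the marked singleton in $S(x)$ of least rank, with ties broken in a fixed way. If there is no such singleton, then $T(x)=\emptyset$. The law of $h$ does not depend on the target concept or the distribution.

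Fix $c$ and $P$, and take the list from Lemma 13. Let $F$ be the event that

- all nonempty listed sets are marked,
- the $i$th listed singleton has rank $i$, for every $i$, and
- each $h_{T_j}$ has error at most $1/8+3\gamma$ under $P(\cdot\mid Y_j)$.

The listed sets are distinct, so Lemma 12 and independence give
$$\Pr[F]\ge(\gamma\eta)^LK^{-K}.$$

Call $x$ *spoiled* if some subset of $S(x)$ is marked but not listed. The event $F$ concerns only listed sets. Conditioned on $F$, each point is therefore spoiled with probability at most $3\gamma$. By Markov's inequality, with conditional probability at least $1/2$, the spoiled points have $P$-probability at most $6\gamma$.

Suppose that $F$ holds and $x\in Y_j$ is not spoiled. The marked subsets of $S(x)$ are then exactly its nonempty listed subsets. By item 4 of Lemma 13 and the choice of ranks, $T(x)$ is the first listed subset of $S(x)$, namely $T_j$.

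Thus, with probability at least $\frac12(\gamma\eta)^LK^{-K}$,
$$\mathrm{err}_{c,P}(h)\le\left(\tfrac18+3\gamma\right)+\gamma+6\gamma=\tfrac14.$$
The three terms account for errors within the pieces, points in no piece, and spoiled points. By Lemma 4(a),
$$\mathrm{RepDim}(\mathcal C)\le\frac5{\theta^2}\ln\frac1{\gamma\eta}+K\ln K+3=O\big((1+\epsilon n)m^2\big).\qquad\square$$

**Corollary 14** (The largest advantage over pure differential privacy)**.** *Let $k\ge2$ and $1/n\le\epsilon\le1$. Every class with a $(k,\epsilon)$-crowd-blending private learner using $n$ examples has an $\epsilon$-differentially private learner using $O(nm^2)$ examples. If $n/k$ exceeds an absolute constant, some such class requires $\Omega(nm^2)$ examples under $\epsilon$-differential privacy.*

*Proof.* Combine Theorem 3 with Theorems 11 and 10, using $\epsilon n\ge1$. When $n/k$ is large enough, the representation dimension in Theorem 10 dominates the additive constant in Theorem 3. □

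For $n\ge k$, the quantity $nm^2$ is $\Theta(n^5)$ when $k=2$, and $\Theta(n^3/k^2)$ when $k\ge\log n$.

### 5.1 Our Main Theorem Does Not Extend to Seeded Mechanisms

A *seeded* $(k,\epsilon)$-crowd-blending private mechanism draws a public seed $\sigma$ independently of the data and runs $San_\sigma$, where each $San_\sigma$ satisfies Definition 1. For a seeded learner, the success probability is also taken over $\sigma$, and $c$ and $P$ do not depend on $\sigma$.

The sampling theorems of [GHLP12] hold for seeded mechanisms with unchanged parameters. Their proofs bound the probability of an event under one population by $e^{\epsilon'}$ times its probability under a neighboring population, plus $\delta'$. Such inequalities can be averaged over $\sigma$.

**Theorem 15** (A seed gives an unbounded advantage)**.** *For every $s\ge2$ there is a class of representation dimension at least $s/8-3$ that, for every $k\ge2$, has a seeded $(k,0)$-crowd-blending private learner with $O(k)$ examples. The constant does not depend on $s$.*

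The concepts are random labelings of combinatorial lines. Lines with the same direction are disjoint, so the direction is nearly all that a learner needs. A random coloring of the alphabet lets two crowds reveal it.

*Proof.* Let $X=[s]^{s^2}$. A *line* $\ell$ is a word of length $s^2$ over $[s]\cup\{*\}$ whose set of starred positions, its *direction*, is nonempty. Its $s$ points are obtained by substituting a common symbol for the stars. The number of lines is
$$\Lambda=(s+1)^{s^2}-s^{s^2}\ge(2^s-1)|X|.$$
For each line, let $c_\ell$ be zero outside $\ell$, and give it independent uniform labels on $\ell$.

*The representation dimension.* Say that $h$ *fits* $\ell$ if it disagrees with $c_\ell$ on at most a quarter of the points of $\ell$. For fixed $h$, these events are independent, and each has probability at most $e^{-s/8}$. Let $t=\lceil2e\Lambda e^{-s/8}\rceil$, which exceeds $|X|$. The probability that $h$ fits at least $t$ lines is at most $(e\Lambda e^{-s/8}/t)^t\le2^{-t}$.

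By a union bound over the $2^{|X|}$ hypotheses, we can fix the labels so that every $h$ fits less than a $2e\cdot e^{-s/8}$ fraction of the lines. Apply Lemma 4(b), with $\ell$ uniform and $P$ uniform on $\ell$. The class $\{c_\ell\}$ has representation dimension at least $s/8-3$.

*The learner.* Let $W=2^{15}$, $\xi=1/(64W)$ and $n=\max\{16/\xi^2,k/\xi\}$. The seed is a uniformly random map $g:[s]\to[W]$, applied to points coordinatewise. The cells are $\pi(x,y)=(y,g(x))$. The learner looks only at the heavy cells of the form $(1,w)$.

1. If there are at least two, take the first two, $(1,w)$ and $(1,w')$. Let $J$ be the set of positions where $w$ and $w'$ differ. Output the hypothesis that equals $c_{\ell'}(x)$ if $x$ lies on a line $\ell'$ of direction $J$ and $g(x)$ agrees with $w$ outside $J$, and equals 0 otherwise. There is at most one such $\ell'$ for each $x$.
2. If there is exactly one, $(1,w)$, and its count is at least $n/16$, output the indicator of $g(x)=w$.
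3. Otherwise output the zero hypothesis.

For each $g$, this is $(k,0)$-crowd-blending private by Proposition 6.

*Accuracy.* Fix $\ell$ and $P$. For $a\in[W]$, let $w_a$ be the word obtained by applying $g$ to the symbols of $\ell$ and writing $a$ for the stars. Every positive point has $g(x)=w_a$ for some $a$. Let $Q_a$ and $N_a$ be the probabilities of the positive and of the negative points with $g(x)=w_a$.

Let $N^*$ be the probability of the points $x$ that lie on another line with the direction of $\ell$ and for which $g(x)$ agrees with the words $w_a$ outside that direction.

Two distinct symbols receive the same color with probability $1/W$. Hence $\mathbb E\,N^*\le1/W$ and $\mathbb E\sum_aQ_aN_a\le1/W$. By Markov's inequality, both quantities are at most $2^{-10}$, except with probability $1/16$. By Chebyshev's inequality, the empirical frequency of every cell $(1,w_a)$ is within $\xi$ of $Q_a$, except with probability $1/(n\xi^2)\le1/16$.

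Assume all these bounds. Since $k\le\xi n$, the positive cells that are not heavy have total probability at most $2W\xi=1/32$.

- In case 1, $J$ is the direction of $\ell$. The output is correct on $\ell$, and its error is at most $N^*$.
- In case 2, with $w=w_a$, we have $Q_a\ge1/32$. So $N_a\le1/32$, and the error is at most $1/16$.
- In case 3, the error is $\sum_aQ_a\le1/32+1/16+\xi$.

In every case the error is less than $1/8$. □

By Theorem 11, for fixed $k$ and $\epsilon$, unseeded learners for these classes need a number of examples that grows with $s$. So crowd-blending privacy is not closed under mixtures, which is the convexity axiom of Kifer and Lin [KL10], and the effect on sample complexity is unbounded.

### 5.2 A Lower Bound That Extends to Seeds and Adaptive Rounds

A *$(k,\epsilon)$-crowd-blending protocol* draws a seed and splits its $n$ examples into nonempty batches of fixed sizes. In round $i$ it runs a $(k,\epsilon)$-crowd-blending private mechanism on batch $i$. This mechanism may depend on the seed and on earlier outputs. The final hypothesis is a function of the seed and all the outputs.

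For a prime $p$, let $\mathrm{Line}_p$ consist of the indicators of the $p^2$ nonvertical lines in $X=\mathbb F_p^2$. For $0<\epsilon\le1$, it can be learned from $O(\log(p)/\epsilon)$ examples with pure privacy, by Theorem 3. With $(\epsilon,\delta)$-differential privacy, $O(\log(1/\delta)/\epsilon)$ examples suffice [FX15, Theorem 1.3].

**Theorem 16** (Lines remain hard)**.** *Let $k\ge2$ and $\epsilon\ge0$. If a $(k,\epsilon)$-crowd-blending protocol learns $\mathrm{Line}_p$ from $n$ examples, then $p\le2^{17}n^9e^{2\epsilon n}$.*

For fixed $0<\epsilon\le1$, this matches the cost of pure privacy up to a constant factor. The reason is that large cells have almost the same probability under almost all lines, while small cells are unlikely to be heavy.

Let $\ell$ be a uniformly random nonvertical line. Let $Q_\ell$ be the law of a labeled example whose point is uniform on $\ell$ with probability $1/2$, and uniform on $X\setminus\ell$ otherwise. Let $U$ be uniform on $Z$. For every fixed $E\subseteq Z$,
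$$\mathbb E_\ell\,Q_\ell(E)=U(E),\qquad\mathrm{Var}_\ell\,Q_\ell(E)\le U(E)/p.\tag{2}$$
To see this, note that a point lies on $\ell$ with probability $1/p$, and two distinct points do so with probability at most $1/p^2$. For $B\subseteq X$, the variable $|B\cap\ell|$ thus has mean $|B|/p$ and variance at most $|B|/p$. Writing $E_y=\{x:(x,y)\in E\}$, we have
$$Q_\ell(E)=\frac{|E_1\cap\ell|}{2p}+\frac{|E_0|-|E_0\cap\ell|}{2p(p-1)}.$$
Now (2) follows from $\mathrm{Var}(V+V')\le2\mathrm{Var}V+2\mathrm{Var}V'$.

Apply (2) to the labeled examples on which a fixed hypothesis errs, a set of $U$-measure $1/2$. By Chebyshev's inequality, the hypothesis has error at most $1/8$ for at most a $4/p$ fraction of the lines. This last estimate is known; see [DS27, YDL27].

**Lemma 17** (One round reveals little)**.** *Let $San$ be $(k,\epsilon)$-crowd-blending private, let $b\ge1$, and let $0<\tau<1$. There are a distribution $\nu$ and a set of at most a $1/(p\tau^4)$ fraction of the lines, called exceptional, with the following property. For every other line, the law of $San(D)$ for $D\sim Q_\ell^b$ is the sum of a measure that is at most $e^{2\epsilon b}\nu$ and a measure of mass at most $2b^2\tau$.*

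*Proof.* Take $\pi$ from Lemma 7. Call $\ell$ exceptional if $|Q_\ell(u)-U(u)|>\tau^2$ for some cell $u$. By (2) and Chebyshev's inequality, the fraction of exceptional lines is at most $\sum_uU(u)/(p\tau^4)=1/(p\tau^4)$.

Let $R$ be the set of cells with $U(u)>\tau$, so that $|R|\le1/\tau$. Let $\nu$ be the law of $San(\pi(D')|_R)$ for $D'\sim U^b$.

Suppose $\ell$ is not exceptional, and merge all cells outside $R$ into one. The cell distributions under $Q_\ell$ and $U$ then have total variation distance at most $|R|\tau^2\le\tau$. So we can couple $D$ and $D'$ such that $\pi(D)|_R=\pi(D')|_R$, except with probability $b\tau$.

Each cell outside $R$ has $Q_\ell$-probability at most $2\tau$. One of these cells receives two records of $D$ with probability at most $\binom b2\cdot2\tau\le b^2\tau$. Outside the two bad events, Lemma 7 bounds the law of $San(D)$ by $e^{2\epsilon b}$ times that of $San(\pi(D')|_R)$. Average over the coupling. □

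*Proof of Theorem 16.* Fix a seed for which the protocol succeeds with probability at least $7/8$ over $\ell$, the examples and its remaining coins. Let $\tau=1/(16n^2)$. Apply Lemma 17 in each round, conditioned on the earlier outputs. Call the round *clean* if $\ell$ is not exceptional for its mechanism and its output comes from the first of the two measures.

Define a reference transcript by drawing each output from the distribution $\nu$ of the current mechanism. Its law does not depend on $\ell$. The batches are independent given $\ell$. By induction, for every $\ell$, the probability of producing given first $i$ outputs through $i$ clean rounds is at most $e^{2\epsilon n}$ times their reference probability.

Success requires one of three events.

- The first unclean round is due to the second measure. This has probability at most $2n^2\tau=1/8$.
- The first unclean round is due to an exceptional line. There are at most $n$ rounds, so comparison with the reference transcript bounds this probability by $ne^{2\epsilon n}/(p\tau^4)$.
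- All rounds are clean and the hypothesis has error at most $1/8$. By the same comparison, this has probability at most $4e^{2\epsilon n}/p$.

Thus $3/4\le e^{2\epsilon n}(2^{16}n^9+4)/p$, which gives the theorem. □
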